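# Smoothed Polynomial Complexity of Decomposition Methods for Nonlinear Multicommodity Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lin and Lin proved that the limit points of their projected Jacobi method, and of the dual method that solves its subproblems, are optimal. We prove global linear convergence at a polynomial rate when the unit cost of each commodity on each arc is independently perturbed. The network is arbitrary, and the arc costs are convex with bounded Lipschitz derivatives. For $m$ arcs, noise of scale $\sigma$, and failure probability $\rho$, with the other parameters fixed, the unmodified Jacobi method reaches accuracy $\varepsilon$ in $\tilde O(m(\sigma\rho)^{-1}\log(1/\varepsilon))$ iterations. This is tight up to logarithmic factors. When the capacities are perturbed too, a single-loop modification of their complete algorithm has a polynomial iteration bound, outside an event of small probability, on feasible instances with bounded data. A variant using single-commodity subproblems attains inverse polynomial accuracy in time $m^{2+o(1)}$, provided that the number of commodities, the data bound, the inverse capacity slack, $1/\sigma$, and $1/\rho$ are all $m^{o(1)}$. The main tool is a new error bound for randomly perturbed monotone variational inequalities on compact convex sets.

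**Keywords:** nonlinear multicommodity flow; decomposition; smoothed analysis; error bound; linear convergence

## 1. INTRODUCTION

We study the following nonlinear multicommodity network flow problem (NMNFP), with $K$ commodities on a directed graph with $n$ nodes and $m$ arcs:

$$\min\ Z(f)=\sum_{a=1}^m Z_a(f_a)+\sum_{a=1}^m\sum_{k=1}^K c_a^kf_a^k, \tag{1a}$$

subject to

$$Ef^k=b^k,\quad k=1,\dots,K, \tag{1b}$$

$$f^k\ge0,\quad k=1,\dots,K, \tag{1c}$$

$$f_a\le d_a,\quad a=1,\dots,m. \tag{1d}$$

Here $f_a=\sum_kf_a^k$, and $E$ is the node–arc incidence matrix. The vector $b^k$ equals $F^k$ at the source $s_k$, $-F^k$ at the destination $t_k\ne s_k$, and zero elsewhere. Deleting row $n$ gives $E_r$ and $b_r^k$.

Lin and Lin [18] treat the case $c=0$. Their outer iteration is a projected Jacobi method. Its quadratic subproblems are solved by a dual projected pseudo-quasi-Newton (DPPQN) method, which needs only a simplex projection for each arc and a sparse Laplacian system for each commodity. Their Theorems 1 and 4 state that limit points of the two iterations are optimal. No rate is given, and the outer theorem requires exact solutions of the subproblems.

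Later work gives rates of three kinds. First, the error bounds of Luo and Tseng [20] yield eventual linear convergence for costs with positive curvature. The rate involves Hoffman constants, which are not polynomially bounded for multicommodity constraints. The first-order method of Cole et al. [9] depends on a similar quantity. Second, Chen, Graur, and Sidford [7] approximate a range of multicommodity problems by decomposition in time $m^{1+o(1)}K/\varepsilon$, which is not polynomial in $\log(1/\varepsilon)$. Third, high accuracy is available through linear algebra that couples the commodities. Cui, Li, and Miao [11] give a strongly polynomial algorithm for quadratic costs. For linear costs, van den Brand and Zhang [5] obtain time $\tilde O(K^{2.5}\sqrt m\,n^{\omega-1/2})$, about $m^{2.37}$ on sparse networks with fixed $K$. In the worst case, two commodities are already as hard as linear programming [13].

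The Jacobi method has no worst-case linear rate (Section 6). We therefore use smoothed analysis [24], in which arbitrary data are subjected to small random noise. Polynomial bounds for first-order methods are known for games and linear programs whose *matrix* is perturbed or random [2, 26], but such noise destroys network structure. The isolation arguments in [4, 6] keep the matrix fixed, but they concern linear objectives over discrete sets or single-commodity flows. Generic stability of convex and monotone problems is known qualitatively [14, 21], without a bound on the constant.

Theorem 1 supplies such a bound. It is proportional to the $\ell_1$ radius of the domain, logarithmic in the dimension, and independent of the constraint matrix and of any curvature. We know of no earlier bound of this kind. From it we derive a polynomial rate for the unmodified Jacobi method (Theorem 2) and for a complete algorithm with one dual step per Jacobi step (Theorem 3). We also derive running times $m^{2+o(1)}$ with coupling capacities and $m^{3/2+o(1)}$ without them, in the parameter range of Corollary 1. The splitting and acceleration schemes that we use are known; the new contribution is the error bound and the complexity estimates that follow from it.

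**Assumptions**

1. The graph is weakly connected, and the unit of flow is chosen so that every $F^k\ge1$.
2. For some $U\ge1$, each $Z_a$ is convex and differentiable on $\mathbb R$, $|Z_a'|\le U$, and $Z_a'$ is $U$-Lipschitz.

A cost given on an interval can be extended affinely. The graph, the demands, and the functions $Z_a$ are fixed before any noise is drawn.

We call a random vector *$\sigma$-smooth* if its coordinates are independent and have positive densities whose logarithms are $(1/\sigma)$-Lipschitz. Any fixed vector plus independent Laplace noise of scale $\sigma$ is an example. Remark 1 covers Gaussian noise. Throughout, $\sigma,\rho,\varepsilon\in(0,1]$, the norm $\|\cdot\|$ is Euclidean, and $\tilde O$ hides logarithms of parameters other than $\varepsilon$. Note that $\nabla Z$ has Lipschitz constant $K_1=KU$.

## 2. AN ERROR BOUND UNDER RANDOM PERTURBATIONS

Let $X\subset\mathbb R^N$ be nonempty, compact, and convex, with $\|z\|_1\le R$ on $X$ and $R\ge1$. Let $\Psi:\mathbb R^N\to\mathbb R^N$ be continuous and monotone. Put $T=\Psi+\mathcal N_X$, where $\mathcal N_X$ is the normal cone. A variational inequality with a continuous map on a nonempty compact convex set has a solution [16]. Thus $v\in T(z)$ is solvable for every $v$.

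We say that $v$ is *$\Lambda$-stable* if it has a solution $z$ such that

$$\|z'-z\|\le\Lambda\|v'-v\|\quad\text{whenever }v'\in T(z'). \tag{2}$$

The solution is then unique.

Fix $\Lambda>0$ and put $\beta=R/(\sigma\Lambda)$. We use Minty's parametrization [22]. Every $w\in\mathbb R^N$ has a unique representation $w=v+z/\Lambda$ with $v\in T(z)$; existence follows from [16], and uniqueness from monotonicity. Write $G(w)=z/\Lambda$ and $J(w)=v$. Monotonicity gives

$$\|G(w')-G(w)\|^2\le\langle G(w')-G(w),\,w'-w\rangle, \tag{3}$$

and the same inequality for $J$. Both maps are therefore monotone and 1-Lipschitz. Also $\|G(w)\|_1\le\beta\sigma$. With $e_i$ the $i$th unit vector, define

$$M_i(w)=\sup_{0<|\xi|\le\sigma}\frac{G_i(w+\xi e_i)-G_i(w)}{\xi}\in[0,1],\qquad M(w)=\sum_{i=1}^NM_i(w).$$

These functions are lower semicontinuous. The first lemma shows that they control $G$ in every direction and at every scale.

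**Lemma 1.** *For all $w,u\in\mathbb R^N$,*

$$\|G(w+u)-G(w)\|^2\le\big(3\sqrt{M(w)}+2\beta\big)\|u\|^2.$$

*Proof.* Assume $u\ne0$, put $p=G(w+u)-G(w)$, and write $M_i=M_i(w)$. Fix $i$, take $0<|\xi|\le\sigma$ with $\xi p_i\ge0$, and put $q=G(w+\xi e_i)-G(w)$. By (3),

$$\|q\|^2\le\xi q_i\le M_i\xi^2.$$

Monotonicity gives $\langle p-q,u-\xi e_i\rangle\ge0$. Since $\|p\|\le\|u\|$, it follows that

$$|\xi||p_i|\le\|u\|^2+|\xi|\sqrt{M_i}\,\|u\|+M_i\xi^2.$$

Choose $|\xi|=\min(\sigma,\|u\|/\sqrt{M_i})$, with $|\xi|=\sigma$ if $M_i=0$. Then

$$|p_i|\le\|u\|^2/\sigma+3\sqrt{M_i}\,\|u\|.$$

Multiply by $|p_i|$, sum over $i$, and apply the Cauchy–Schwarz inequality:

$$\|p\|^2\le\|p\|_1\|u\|^2/\sigma+3\sqrt{M(w)}\,\|p\|\|u\|.$$

Finally, use $\|p\|_1\le2\beta\sigma$ and $\|p\|\le\|u\|$. ∎

The next proof combines the one-dimensional Hardy–Littlewood argument with an integration by parts familiar from perturbation methods in online learning [1].

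**Lemma 2.** *If $w$ is $\sigma$-smooth and $\beta<1$, then $\mathbb E\,M(w)\le\beta(1+101\ln(N/\beta))$.*

*Proof.* Fix all coordinates except $w_i$, whose density is $\varphi_i$. Let $h$ be $G_i$ as a function of $w_i$. It is bounded, nondecreasing, and Lipschitz.

Let $y>0$. Each point where $M_i>y$ belongs to a closed interval $I$ with $0<|I|\le\sigma$ and $\int_Ih'>y|I|$. By the Vitali covering lemma, some countable disjoint family of these intervals has fivefold dilates covering all such points. Points of $I$ and $5I$ are at distance at most $3\sigma$. Hence

$$\int_{5I}\varphi_i\le5e^3|I|\min_I\varphi_i\le\frac{101}{y}\int_Ih'\varphi_i.$$

The density $\varphi_i$ vanishes at infinity, and $|\varphi_i'|\le\varphi_i/\sigma$ almost everywhere. Thus

$$\int_{\mathbb R}h'\varphi_i=-\int_{\mathbb R}h\varphi_i'\le\frac1\sigma\int_{\mathbb R}|h|\varphi_i.$$

Summing over the disjoint intervals and averaging over the other coordinates gives

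$$\Pr(M_i>y)\le\frac{101\,\mathbb E|G_i|}{\sigma y}.$$

Integrate this over $\beta/N\le y\le1$, and use the trivial bound for smaller $y$:

$$\mathbb EM_i\le\frac\beta N+\frac{101\,\mathbb E|G_i|}{\sigma}\ln\frac N\beta.$$

Sum over $i$ and use $\|G\|_1\le\beta\sigma$. ∎

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. For $T$ as above, a $\sigma$-smooth vector $v$ is $\Lambda(R,N)$-stable outside an event of probability at most $\rho$, where*

$$\Lambda(R,N)=\frac{C_0R}{\sigma\rho}\ln\frac{eN}{\rho}. \tag{4}$$

*Proof.* With $\Lambda=\Lambda(R,N)$ we have $\beta=\rho/(C_0\ln(eN/\rho))$. Take $C_0\ge20$, so that $\beta\le1/20$. Let $\mathcal B$ be the open set $\{w:M(w)>1/400\}$.

Suppose that $v\notin J(\mathcal B)$, and let $v\in T(z)$. Then $w=v+z/\Lambda\notin\mathcal B$. Given $v'\in T(z')$, apply Lemma 1 with $u=v'-v+(z'-z)/\Lambda$. Since $3\sqrt{M(w)}+2\beta\le1/4$,

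$$\|z'-z\|/\Lambda\le\tfrac12\big(\|v'-v\|+\|z'-z\|/\Lambda\big),$$

which is (2).

It remains to bound the probability of $J(\mathcal B)$, a countable union of compact sets. Let $\varphi$ be the density of $v$. Since $\|J(w)-w\|_1\le\beta\sigma$, we have $\varphi(J(w))\le e^\beta\varphi(w)$. Since $J$ is 1-Lipschitz, $|\det DJ|\le1$ almost everywhere. The area formula, Markov's inequality, and Lemma 2 give

$$\int_{J(\mathcal B)}\varphi\le\int_{\mathcal B}\varphi(J(w))\,|\det DJ(w)|\,dw\le e^\beta\int_{\mathcal B}\varphi\le400e^\beta\beta\Big(1+101\ln\frac N\beta\Big).$$

Because $\ln(N/\beta)\le(2+\ln C_0)\ln(eN/\rho)$, the right side is $\rho\cdot O((\ln C_0)/C_0)$. It is at most $\rho$ for a large absolute constant $C_0$. ∎

**Remark 1.** Independent Gaussian noise of standard deviation $s\le1$ can be handled by exponential tails, as in [12]. Put $q=\sqrt{2\ln(2N)}$. Beyond $q$ standard deviations, replace the logarithm of each density by its tangent. The new function dominates the density and has integral at most $1+e^{-q^2/2}=1+1/(2N)$. The joint Gaussian density is therefore at most twice an $(s/q)$-smooth density. All our theorems thus hold with $\sigma=s/q$ and twice the exceptional probability.

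## 3. PROJECTED JACOBI METHOD

In this section the capacities are fixed, $d_a\le U$, and the feasible set $X$ of (1) is nonempty. From a feasible $f(l)$, the method of [18] computes

$$df=\arg\min\big\{\nabla Z(f(l))^Tu+\tfrac12u^TH(l)u:\ f(l)+u\in X\big\}. \tag{5}$$

The matrix $H(l)$ is diagonal with entries $\max(\gamma,Z_a''(f_a(l)))$. We take $0<\gamma\le U$ and allow any diagonal entries in $[\gamma,U]$, so second derivatives need not exist.

If $df=0$, the iterate is optimal and is left unchanged. Otherwise $f(l+1)=f(l)+\alpha\,df$. For a fixed $\tau\in(0,1)$, the step $\alpha$ is the first of $1,\tau,\tau^2,\dots$ such that

$$Z(f(l)+\alpha\,df)<Z(f(l))-\tfrac\gamma2\alpha\|df\|^2. \tag{6}$$

Let $Z_0(f)=\sum_aZ_a(f_a)$. The passage from an error bound to quadratic growth is standard [15]. We include the short proof.

**Lemma 3.** *Let $X$ be nonempty, compact, and convex, and let $-c$ be $\Lambda$-stable for $\nabla Z_0+\mathcal N_X$. Then $Z$ has a unique minimizer $f^*$ on $X$, and*

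$$Z(f)-Z(f^*)\ge\|f-f^*\|^2/(8\Lambda)\quad\text{for all }f\in X.$$

*Proof.* Uniqueness follows from (2). Let $f'$ minimize $Z(\cdot)+\|\cdot-f\|^2/(2\Lambda)$ on $X$. Then (2) applies with $v'=-c+(f-f')/\Lambda$ and gives $\|f'-f^*\|\le\|f-f'\|$. Hence $\|f-f^*\|\le2\|f-f'\|$. On the other hand, $Z(f)\ge Z(f^*)+\|f-f'\|^2/(2\Lambda)$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, let (1) be feasible with fixed capacities $d_a\le U$, and let $c$ be $\sigma$-smooth. Put $\Lambda=\Lambda(mU,mK)$. With probability at least $1-\rho$, the optimal flow $f^*$ is unique, and every run of the method from every feasible $f(0)$ satisfies*

$$\frac{\|f(l)-f^*\|^2}{8\Lambda}\le Z(f(l))-Z(f^*)\le\Big(1-\frac{\tau\gamma}{48KU^2\Lambda}\Big)^l\big(Z(f(0))-Z(f^*)\big)$$

*for all $l\ge0$.*

*Proof.* On $X$ we have $\|f\|_1\le mU$. By Theorem 1, the hypothesis of Lemma 3 holds with probability at least $1-\rho$. This gives the first inequality.

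Write $f=f(l)$, $g=Z(f)-Z(f^*)$, and $D=-\nabla Z(f)^Tdf$, and suppose that $df\ne0$. In (5), compare $df$ with $\xi(f^*-f)$, where $\xi=1/(8U\Lambda)\le1$. Convexity and Lemma 3 give

$$D\ge\xi g-\tfrac12U\xi^2\|f-f^*\|^2\ge\frac g{16U\Lambda}. \tag{7}$$

Optimality in (5) also gives $D\ge\gamma\|df\|^2$. A step $\alpha$ decreases $Z$ by at least $\alpha D-K_1\alpha^2\|df\|^2/2$. So (6) holds whenever $\alpha<\gamma/K_1$, and the accepted step satisfies $1/\alpha\le1+K_1/(\tau\gamma)$.

Let $\delta$ be the actual decrease. By (6), $\alpha\|df\|^2/2\le\delta/\gamma$, and so $\delta\ge\alpha D-K_1\alpha\delta/\gamma$. Therefore

$$\delta\ge\frac D{1/\alpha+K_1/\gamma}\ge\frac{\tau\gamma}{3KU}D.$$

Combining this with (7) proves the second inequality. ∎

## 4. THE SINGLE-LOOP DUAL METHOD

Theorem 2, like Theorem 1 of [18], assumes that (5) is solved exactly. We now remove that assumption.

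### 4.1. Preliminaries

Let $C$ and $Y$ be nonempty closed convex sets, $h$ a vector, and $A$ a matrix with $\|A\|\le\Gamma/2$, where $\Gamma=2KU$. For $z=(f,y)$ define

$$\mathcal T(z)=\big(\nabla Z(f)+A^Ty+\mathcal N_C(f),\ \ h-Af+\mathcal N_Y(y)\big).$$

Let $\Sigma$ be the set of zeros of $\mathcal T$. The iteration $z^+=\Phi(z)$ of Condat [10] and Vũ [25] is

$$f^+=\Pi_C\big(f-\Gamma^{-1}(\nabla Z(f)+A^Ty)\big),\qquad y^+=\Pi_Y\big(y+\Gamma^{-1}(A(2f^+-f)-h)\big), \tag{8}$$

where $\Pi$ denotes projection. Its fixed points form $\Sigma$. Put

$$W=\begin{pmatrix}\Gamma I&-A^T\\-A&\Gamma I\end{pmatrix},\qquad\text{so that}\qquad\tfrac12\Gamma I\preceq W\preceq\tfrac32\Gamma I,$$

and write $\|z\|_W^2=z^TWz$. The following properties are standard.

**Lemma 4.** *(a) If $p=z-\bar z$ and $p^+=\Phi(z)-\Phi(\bar z)$, then $\|p^+\|_W^2\le\|p\|_W^2-\frac12\|p-p^+\|_W^2$.*

*(b) There is $r\in\mathcal T(z^+)$ with $\|r\|\le2\Gamma\|z-z^+\|$. If $\operatorname{dist}(z^+,\Sigma)\le\Lambda\|r\|$, then*

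$$\operatorname{dist}_W(z^+,\Sigma)\le\sqrt{12}\,\Gamma\Lambda\|z-z^+\|_W.$$

*Proof.* The optimality conditions of the two projections say that

$$r=W(z-z^+)+\big(\nabla Z(f^+)-\nabla Z(f),\,0\big)\in\mathcal T(z^+).$$

Together with the bounds on $W$ and $K_1=\Gamma/2$, this proves (b).

For (a), put $g=(\nabla Z(f)-\nabla Z(\bar f),0)$. The operator $\mathcal T-(\nabla Z,0)$ is monotone. Also $\langle g,p\rangle\ge\|g\|^2/K_1$, because $Z$ is convex with $K_1$-Lipschitz gradient. Hence

$$\langle W(p-p^+),p^+\rangle\ge\langle g,p^+\rangle\ge\frac{\|g\|^2}{K_1}-\|g\|\|p-p^+\|\ge-\frac14\|p-p^+\|_W^2.$$

Expanding $\|p\|_W^2=\|p^++(p-p^+)\|_W^2$ gives (a). ∎

Let $\mathcal E_r$ be block diagonal with $K$ blocks $E_r$, and let $L=\mathcal E_r\mathcal E_r^T$. By connectivity, $L$ is positive definite. Until Section 5.2 we use

$$C=\{f:\text{(1c) and (1d) hold}\},\quad Y=\mathbb R^{K(n-1)},\quad A=\tfrac\Gamma2L^{-1/2}\mathcal E_r,\quad h=\tfrac\Gamma2L^{-1/2}b_r. \tag{9}$$

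The node potentials are $\lambda=\frac\Gamma2L^{-1/2}y$, extended by $\lambda_n^k=0$. Then

$$A^Ty=\mathcal E_r^T\lambda,\qquad\|y\|=\tfrac2\Gamma\|\mathcal E_r^T\lambda\|\le\tfrac4\Gamma\sqrt{mK}\,\|\lambda\|_\infty. \tag{10}$$

The set $\Sigma$ consists of the optimal flows paired with their multipliers. Since the constraints are linear, every optimal flow has multipliers.

### 4.2. Stability of Flows and Capacity Prices

The demands are not perturbed, and the potentials need not be unique. We therefore apply Theorem 1 to a formulation without potentials.

Fix $\theta\in(0,1]$. Call an instance *$\theta$-regular* if all $|c_a^k|\le U$, all $d_a\le U$, and some $f^0$ satisfying (1b) and (1c) has $f_a^0\le d_a-\theta$ on every arc. Define

$$P=\{f:\ Ef^k=b^k,\ 0\le f_a^k\le2U\text{ for all }a,k\},\qquad Q=\{\mu\in\mathbb R_+^m:\ \|\mu\|_1\le12mU^2/\theta\},$$

$$T(f,\mu)=\big((Z_a'(f_a)+\mu_a)_{a,k},\ (-f_a)_a\big)+\mathcal N_{P\times Q}(f,\mu). \tag{11}$$

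We may assume $P\ne\emptyset$, since otherwise no instance is $\theta$-regular. The operator (11) is monotone and does not depend on $(c,d)$. Theorem 1 applies to it with

$$N=m(K+1),\qquad R=14mKU^2/\theta,\qquad\Lambda_0=\Lambda(R,N).$$

Call the instance *stable* if $-(c,d)$ is $\Lambda_0$-stable for (11). If $(c,d)$ is $\sigma$-smooth, the instance is stable outside an event of probability at most $\rho$.

### 4.3. Recovery of the Node Potentials

For commodity $k$ and arc lengths $\pi$, call $(g,\lambda)$ an *optimal pair* if $g\ge0$, $Eg=b^k$, $\lambda_n=0$, and $\pi+E^T\lambda\ge0$ with equality on the support of $g$. The flow $g$ then minimizes $\pi^Tg$ among nonnegative flows with demand $b^k$. The next lemma is proved in the Appendix.

**Lemma 5.** *(a) Suppose that $g\ge0$ and $\|Eg-b^k\|_1\le\eta<1$. Then some $\tilde g\ge0$, supported within the support of $g$, satisfies $E\tilde g=b^k$ and $\|\tilde g-g\|_\infty\le2\eta$.*

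*(b) Let $(g,\lambda)$ be an optimal pair for $\pi$, and let $g^*$ belong to an optimal pair for $\pi^*$. Then there is an optimal pair $(g^*,\lambda^*)$ for $\pi^*$ with $\|\lambda^*-\lambda\|_\infty\le2n\|\pi-\pi^*\|_\infty$.*

**Lemma 6.** *Suppose that the instance is $\theta$-regular and stable. Put $r_0=\theta/(12mK)$.*

*(a) The optimal flow $f^*$ is unique, and the solution of $-(c,d)\in T(f,\mu)$ has the form $(f^*,\mu^*)$.*

*(b) If $r\in\mathcal T(z)$ and $\|r\|\le r_0$, then $\operatorname{dist}(z,\Sigma)\le\Lambda_1\|r\|$, where $\Lambda_1=O(nm^2K^{3/2}U\Lambda_0)$.*

*(c) $\operatorname{dist}(0,\Sigma)\le D_0$, where $D_0=O(nm^{3/2}K^{1/2}U^2/\theta)$.*

*Proof.* Let $r\in\mathcal T(f,y)$ with $\|r\|\le r_0$, and denote the entries of its first block by $r_a^k$. We first turn this approximate solution into an exact solution for nearby data.

By the form of $\mathcal N_C(f)$, there is $\mu\ge0$, vanishing where $f_a<d_a$, such that the lengths

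$$\pi_a^k=Z_a'(f_a)+c_a^k-r_a^k+\mu_a$$

satisfy $\pi^k+E^T\lambda^k\ge0$, with equality on the support of $f^k$.

The second block of $r$ is $h-Af$. Since $\|E_r\|\le\sqrt{2m}$ and $\Gamma\ge2$, we get $\|E_rf^k-b_r^k\|\le\sqrt{2m}\,\|r\|$. There are $n-1\le m$ retained rows, and the residual of the deleted row is minus their sum. So $\|Ef^k-b^k\|_1\le3m\|r\|<1$.

Lemma 5(a) gives flows $\tilde f^k$ such that $(\tilde f^k,\lambda^k)$ is an optimal pair for $\pi^k$, and

$$|\tilde f_a^k-f_a^k|\le6m\|r\|,\qquad|\tilde f_a-f_a|\le6mK\|r\|\le\theta/2. \tag{12}$$

In particular $\tilde f\in P$. If $\mu_a>0$, then $\tilde f_a-f_a^0\ge\theta/2$. Moreover, $|\pi_a^k-\mu_a|\le3U$ and $\sum_k(\pi^k)^T(f^{0,k}-\tilde f^k)\ge0$. It follows that

$$\frac\theta2\|\mu\|_1\le\sum_a\mu_a(\tilde f_a-f_a^0)\le3U\sum_a(\tilde f_a+f_a^0)\le6mU^2.$$

Thus $\mu\in Q$. Define

$$\tilde c_a^k=c_a^k-r_a^k+Z_a'(f_a)-Z_a'(\tilde f_a),\qquad\tilde d_a=d_a+\tilde f_a-f_a.$$

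We have $-\pi\in\mathcal N_P(\tilde f)$ and $(\tilde f_a-\tilde d_a)_a=(f_a-d_a)_a\in\mathcal N_Q(\mu)$. Therefore

$$-(\tilde c,\tilde d)\in T(\tilde f,\mu). \tag{13}$$

For (a), apply this construction to any point of $\Sigma$, with $r=0$. Then $\tilde f=f$ and $(\tilde c,\tilde d)=(c,d)$. By stability, (13) has only one solution $(f^*,\mu^*)$. This proves (a). It also shows that each $f^{*,k}$ belongs to an optimal pair for the lengths $\pi_a^{*,k}=Z_a'(f_a^*)+c_a^k+\mu_a^*$.

For (b), note from (12) that each entry of $(\tilde c-c,\tilde d-d)$ has magnitude at most $7mKU\|r\|$. Put $D=\Lambda_0(mK)^{3/2}U\|r\|$. Stability, (12), and (13) give

$$\|f-f^*\|+\|\mu-\mu^*\|=O(D),\qquad\|\pi-\pi^*\|_\infty=O(U\sqrt K\,D).$$

Lemma 5(b) supplies optimal pairs $(f^{*,k},\lambda^{*,k})$ with $\|\lambda-\lambda^*\|_\infty=O(nU\sqrt K\,D)$. The corresponding point $(f^*,y^*)$ lies in $\Sigma$. By (10), $\|y-y^*\|=O(n\sqrt m\,D)$, which proves (b).

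For (c), observe that $(f^{*,k},0)$ is an optimal pair for zero lengths. Lemma 5(b) then gives optimal potentials for $\pi^*$ of magnitude at most $2n\|\pi^*\|_\infty\le28nmU^2/\theta$. Now use (10) and $\|f^*\|\le mU$. ∎

## 5. THE COMPLETE ALGORITHM FOR NMNFPs

### 5.1. Arc Projections and a Constant Laplacian

With the choice (9), iteration (8) takes the following form.

STEP 1. Set $\Gamma=2KU$, $f(0)=0$, $\lambda(0)=0$, and $l=0$. Factor $E_rE_r^T$.

STEP 2. For each arc $a$, obtain $(f_a^k(l+1))_k$ by projecting the vector with entries

$$f_a^k(l)-\Gamma^{-1}\big[Z_a'(f_a(l))+c_a^k+(E_r^T\lambda^k(l))_a\big]$$

onto $\{x\in\mathbb R_+^K:\sum_kx_k\le d_a\}$.

STEP 3. For each commodity $k$, solve

$$\Gamma^{-1}E_rE_r^T\Delta\lambda^k=E_r\big(2f^k(l+1)-f^k(l)\big)-b_r^k,$$

and set $\lambda^k(l+1)=\lambda^k(l)+\frac14\Delta\lambda^k$.

STEP 4. Increase $l$ by one and return to Step 2.

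Step 2 is the two-phase computation of [18] with a constant diagonal matrix. Step 3 is one DPPQN step, without regularization or line search, taken at an extrapolated flow. For $l\ge1$ the iterates satisfy (1c) and (1d) exactly, while (1b) is attained in the limit. Convergence on every feasible instance follows from [10, 25]. Our result is the rate.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $(c,d)$ be $\sigma$-smooth. There is a fixed polynomial $q$ in $m,K,U,1/\sigma,1/\rho$ such that the following holds outside an event of probability at most $2\rho$. If (1) is feasible, all $|c_a^k|\le U$, and all $d_a\le U$, then the optimal flow $f^*$ is unique, and Steps 1–4 give*

$$\|f(l)-f^*\|\le\varepsilon\quad\text{for every }\varepsilon\in(0,1]\text{ and every }l\ge q\ln(2/\varepsilon).$$

*Proof.* Put $\theta=\sigma\rho/m$, and let $\mathcal D$ be the set of capacity vectors for which (1) is feasible. Then $\mathcal D+\theta\mathbf 1\subseteq\mathcal D$, and smoothness gives

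$$\Pr(d\in\mathcal D+\theta\mathbf 1)\ge e^{-m\theta/\sigma}\Pr(d\in\mathcal D).$$

So the probability that (1) is feasible but has no flow with slack $\theta$ is at most $\rho$. Exclude this event and the exceptional event of Section 4.2. Any remaining instance that meets the hypotheses is $\theta$-regular and stable.

Let $\delta_l=\operatorname{dist}_W(z(l),\Sigma)$. By Lemma 4(a),

$$\delta_{l+1}^2\le\delta_l^2-\tfrac12\|z(l)-z(l+1)\|_W^2. \tag{14}$$

In particular, Lemma 6(c) gives $\operatorname{dist}(z(l),\Sigma)\le\sqrt3D_0$ for all $l$. Put $\Lambda_2=\max(\Lambda_1,\sqrt3D_0/r_0)$. Then every $r\in\mathcal T(z(l+1))$ satisfies

$$\operatorname{dist}(z(l+1),\Sigma)\le\Lambda_2\|r\|.$$

For $\|r\|\le r_0$ this is Lemma 6(b), and otherwise it follows from the distance bound. Lemma 4(b) and (14) now give $\delta_{l+1}^2\le24\Gamma^2\Lambda_2^2(\delta_l^2-\delta_{l+1}^2)$. Hence

$$\|f(l)-f^*\|\le\sqrt3D_0\Big(1+\frac1{24\Gamma^2\Lambda_2^2}\Big)^{-l/2}.$$

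Since $n\le m+1$, the numbers $\Gamma$, $\Lambda_2$, and $D_0$ are polynomially bounded in the stated parameters. ∎

### 5.2. A Faster Variant with Single-Commodity Subproblems

The polynomial in Theorem 3 has high degree. A much smaller bound holds if we project directly onto $P$, which amounts to $K$ independent single-commodity quadratic flow problems. A *round* consists of one evaluation of $\nabla Z$, one projection onto $P$, at most one projection onto the simplex $Q$, and $O(mK)$ further operations.

We use two published estimates. If $\Phi$ is nonexpansive in a Hilbert norm and has a fixed point $z^*$, Halpern's iteration satisfies [17]

$$z_{j+1}=\frac{z_0+(j+1)\Phi(z_j)}{j+2},\qquad\|z_j-\Phi(z_j)\|\le\frac{2\|z_0-z^*\|}{j+1} \tag{15}$$

in that norm. The accelerated projected gradient method for minimizing $Z$ on a closed convex set satisfies [3]

$$Z(f_j)-Z(f^*)\le\frac{2K_1\|f_0-f^*\|^2}{(j+1)^2}. \tag{16}$$

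In (15) and (16), subscripts count iterations. Restarting under an error bound is a known device; see, for example, [19].

**Theorem 4.** *Let Assumptions 1 and 2 hold. Each of the following holds outside an event of probability at most $\rho$.*

*(a) Let $(c,d)$ be $\sigma$-smooth, and fix $\theta\in(0,1]$. If the instance is $\theta$-regular, a point within distance $\varepsilon$ of its optimal flow is computed in*

$$\tilde O\Big(\frac{mK^2U^3}{\theta\sigma\rho}\ln\frac2\varepsilon\Big)\ \text{rounds}.$$

*(b) Let $c$ be $\sigma$-smooth, replace (1d) by the individual bounds $f_a^k\le2U$, and suppose that this problem is feasible. A point within distance $\varepsilon$ of its optimal flow is computed in*

$$\tilde O\Big(KU\sqrt{\frac m{\sigma\rho}}\,\ln\frac2\varepsilon\Big)\ \text{rounds}.$$

*Proof.* (a) Use (8) with $C=P$, $Y=Q$, $Af=(f_a)_a$, and $h=d$. Then $\|A\|=\sqrt K\le\Gamma/2$, and $\mathcal T=T+(c,d)$ with $T$ as in (11). Suppose that the instance is stable. By Lemma 6(a), the only zero is $z^*=(f^*,\mu^*)$.

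Lemma 4(a) allows us to apply (15) in the $W$-norm. By (2) and Lemma 4(b),

$$\|\Phi(z_j)-z^*\|_W\le\frac{2\sqrt{12}\,\Gamma\Lambda_0}{j+1}\|z_0-z^*\|_W.$$

Restarting from $\Phi(z_j)$ once $j+1\ge14\Gamma\Lambda_0$ halves the distance. Since $\|z^*\|\le R$, a start at zero needs $O(\Gamma\Lambda_0\ln(2R/\varepsilon))$ rounds.

(b) The feasible set is $P$. By Theorem 1, Lemma 3 applies with $\Lambda=\Lambda(2mKU,mK)$ outside an event of probability at most $\rho$. With (16), it gives

$$\|f_j-f^*\|\le\frac{4\sqrt{K_1\Lambda}}{j+1}\|f_0-f^*\|.$$

Restart once $j+1\ge8\sqrt{K_1\Lambda}$, and use $\|f^*\|\le2mKU$. ∎

Chen et al. [8, Section 10] solve single-commodity flow problems with separable convex costs in almost linear time. We need the case of quadratic costs, arc bounds, and polynomially bounded data. Their algorithm then attains any fixed inverse polynomial additive error in time $m^{1+o(1)}$, with high probability.

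**Corollary 1.** *Suppose in addition that $K,U,1/\theta,1/\sigma,1/\rho$ are $m^{o(1)}$, that all $|c_a^k|\le U$, that $\varepsilon\ge m^{-O(1)}$, and that each $Z_a'$ is evaluated in time $m^{o(1)}$. Then the points in Theorem 4(a) and (b) are computed, with high probability, in times $m^{2+o(1)}$ and $m^{3/2+o(1)}$, respectively.*

*Proof.* Project onto $Q$ by sorting. Project onto $P$ by [8], with additive error $\eta^2$ in half the squared distance. By strong convexity, the result is within $O(\eta)$ of the exact projection.

In (a), $\Phi$ is nonexpansive in the $W$-norm and the other updates are convex combinations. So the deviation from the exact run after $j$ rounds is $O(j\eta)$. In (b), Proposition 2 of [23] gives (16) with $\|f_0-f^*\|$ replaced by $\|f_0-f^*\|+O(j^2\eta)$. In both cases an inverse polynomial $\eta$ suffices, and each round takes time $m^{1+o(1)}$. ∎

**Remark 2.** Regularity survives small noise. Suppose that a fixed instance has slack $2\theta$, and that its unit costs and capacities have magnitude at most $U-\theta$. Add Laplace noise of scale $\sigma\le\theta/\ln(eN/\rho)$. By a union bound, the result is $\theta$-regular with probability at least $1-\rho$.

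## 6. EXAMPLES

Both examples concern the Jacobi method of Section 3, with $K=1$ and $F^1=1$.

**Example 1 (some perturbation is necessary).** Take two parallel arcs with unit capacities, $c=0$, and $Z_a(x)=(x-\frac12)^4$ on $[0,1]$. Write the flow as $(\frac12+x,\frac12-x)$, and start from $x=2\varepsilon\le\frac12$. By (5), an iteration changes $x$ by at most $4|x|^3/\gamma$. Descent keeps $|x|\le2\varepsilon$. Reaching $|x|\le\varepsilon$ therefore takes at least $\gamma/(32\varepsilon^2)$ iterations.

**Example 2 (the factor $m/(\sigma\rho)$ is necessary).** Let $m\ge12$ be even, and let $\rho\le\frac12$. Join the source to the destination by a chain of $m/2$ links, each consisting of two parallel arcs. Take $Z_a=0$, $d_a=U=2$, and independent centered Laplace costs of scale $\sigma$. Start with flow $\frac12$ on every arc.

Let $\delta_i$ be the cost difference in link $i$. An iteration changes the flow on either of its arcs by at most $|\delta_i|/(2\gamma)$. The optimal arc flows are 0 and 1 almost surely. Accuracy $\frac14$ therefore requires at least $\gamma/(2\min_i|\delta_i|)$ iterations.

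The density of $\delta_i$ is $(4\sigma)^{-1}(1+|x|/\sigma)e^{-|x|/\sigma}$. Thus $\Pr(|\delta_i|\le x)\ge x/(3\sigma)$ for $0\le x\le\sigma$, and

$$\Pr\big(\min_i|\delta_i|\le12\sigma\rho/m\big)\ge1-(1-4\rho/m)^{m/2}\ge1-e^{-2\rho}>\rho.$$

With probability greater than $\rho$, at least $\gamma m/(24\sigma\rho)$ iterations are needed. For fixed $K,U,\gamma,\tau$, Theorem 2 is therefore tight up to logarithmic factors.

## 7. CONCLUSION

Under independent perturbations of the unit costs, the limit-point theorem for the projected Jacobi method becomes a global linear rate with nearly optimal dependence on $m$, $\sigma$, and $\rho$. When the capacities are perturbed as well, the two decomposed operations of Lin and Lin suffice for a polynomial high-accuracy bound. Neither the network nor the demands are perturbed, and the costs need not be strictly convex.

These are tail bounds for perturbed instances, not bounds in the worst case or in expectation. They depend polynomially on the data bound $U$, and they require independent cost noise for different commodities. We do not know whether one cost perturbation per arc, shared by all commodities, would be enough.

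## APPENDIX

Write $s=s_k$, $t=t_k$, and $F=F^k$. For an arc $a=(i,j)$, we have $(E^T\lambda)_a=\lambda_i-\lambda_j$.

*Proof of Lemma 5(a).* Put $u=Eg-b^k$. Decompose $g$ into cycles and simple paths, each path running from a node of positive net outflow to a node of negative net outflow. Since $\eta<1\le F$, the node $s$ is of the first kind and $t$ is of the second.

A path that does not run from $s$ to $t$ has an end outside $\{s,t\}$. Such paths have total weight at most $\sum_{i\ne s,t}|u_i|\le\eta$. The total weight $F'$ of the paths from $s$ to $t$ therefore satisfies

$$|F'-F|\le|u_s|+\sum_{i\ne s,t}|u_i|\le\eta.$$

In particular $F'>0$. Keep the cycles, multiply the paths from $s$ to $t$ by $F/F'$, and delete the other paths. The result has demand $b^k$, and each arc flow changes by at most $2\eta$. ∎

*Proof of Lemma 5(b).* Put $\delta=\|\pi-\pi^*\|_\infty$. Let $(g^*,\lambda^\circ)$ be an optimal pair for $\pi^*$, and let $S=\lambda_t^\circ-\lambda_s^\circ$. Then $(\pi^*)^Tg^*=FS$, and every path from $s$ to $t$ has $\pi^*$-length at least $S$.

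Give the arcs the lengths $\pi^*$, and add an arc $(t,s)$ of length $-S$. Consider the inequalities

$$x_j-x_i\le\text{length of }a,\quad\text{for every arc }a=(i,j). \tag{17}$$

They are satisfied by $\lambda^\circ$, so the enlarged graph has no negative cycle.

The vector $\lambda$ violates (17) by at most $\delta$ on each original arc. The support of $g$ contains a simple path from $s$ to $t$, and its $\pi$-length is $\lambda_t-\lambda_s$. Hence $\lambda_t-\lambda_s\ge S-n\delta$, and the violation on the new arc is at most $n\delta$.

Using shortest-path distances in the enlarged graph, define

$$x_j=\min_i\big(\lambda_i+\operatorname{dist}(i,j)\big).$$

This vector satisfies (17). Taking $i=j$ gives $x_j\le\lambda_j$. Summing the violations along a simple shortest path gives $x_j\ge\lambda_j-2n\delta$.

Put $\lambda^*=x-x_n\mathbf 1$. Since $\lambda_n=0$, we have $\|\lambda^*-\lambda\|_\infty\le2n\delta$. By (17), $\pi^*+E^T\lambda^*\ge0$ and

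$$(g^*)^T(\pi^*+E^T\lambda^*)=F(S+\lambda_s^*-\lambda_t^*)\le0.$$

So $\pi^*+E^T\lambda^*$ vanishes on the support of $g^*$, and $(g^*,\lambda^*)$ is an optimal pair. ∎
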